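\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\hat{\widehat}
\def\tilde{\widetilde}
\def\bar{\overline}
\def\FDP{\mathrm{FDP}}
\def\E{\mathrm{E}}
\def\P{\mathrm{P}}
\def\var{\mathrm{var}}
\def\1{\mathbf{1}}
\def\ID{\mathrm{I}}
\def\mI{\mathcal{I}}
\def\mQ{\mathcal{Q}}
\def\mA{\mathcal{A}}
\def\mM{\mathcal{M}}
\def\mP{\mathcal{P}}
\def\mR{\mathbb{R}}

\begin{document}
\begin{center}
{\bf\Large A Product Law for the Minimax Error of the\\[1mm] Factor-Adjusted False Discovery Proportion}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Lan and Du (2019) estimated the false discovery proportion of an oracle test of $N$ intercepts in a latent factor model observed over $T$ periods. Their error bound is a sum. It includes $N^{-\delta/2}$ for the dependence among the errors, the non-null fraction $N_1/N$, and a term slightly larger than $T^{-1/2}$. We show that the sum can be replaced by a product. At a fixed threshold, an estimator based on smoothed counts has error of order
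\[
(N_1/N)\,N^{-\delta/2}\,\min(T,N^{\delta})^{-1/4}+l/N,
\]
where $l$ counts the nonzero intercepts that are smaller than a constant multiple of $(\log N/T)^{1/2}$. This order is minimax optimal. The intercepts may be dense and arbitrarily large, and the factors, loadings and variances are all unknown. When $l=0$ and $T=o(N^\delta)$, the estimator also attains the exact minimax constant, including for a range of thresholds that tend to zero.\\

\noindent{\bf Key Words:} Factor Model; False Discovery Proportion; Minimax Constant; Multiple Testing; Weak Dependence
\end{abstract}

\section{Introduction}

An investor who screens thousands of mutual funds for skill will flag many of them by luck, and would like to know what share of the list is of this kind. Barras et al. (2010) treated the question as one of multiple testing. Each fund's excess return is regressed on benchmark factors, the hypotheses $H_{0i}:\mu_i=0$ concern the intercepts, and the share in question is the false discovery proportion (FDP). A benchmark seldom captures every common risk, so the ordinary test statistics tend to be strongly dependent.

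Lan and Du (2019) removed the omitted risks by principal components. Their point of reference is an oracle that knows the latent factors, the loadings and the error variances, and whose FDP at the $p$-value threshold $t$ is denoted by $\FDP^o(t)$. Suppose that $N$ funds are observed for $T$ periods, that $N_1$ intercepts are nonzero, and that the absolute correlations between the errors of distinct funds sum to $O(N^{2-\delta})$. For fixed $t$, their Theorem 1 bounds the distance from their estimator to $\FDP^o(t)$ by
\begin{equation}\label{LD}
O_p\Big(N^{-\delta/2}+\frac{N_1}{N}+\frac{(\log N)^{1/4}}{T^{1/2}}+N^{-\nu_0}+\frac{T\|\mu\|^2}{N}+\frac{N_1^{1/2}T\|\mu\|}{N}\Big),
\end{equation}
where $N^{-\nu_0}$ is an assumed rate for sample eigenvectors. This bound is useful only if the nonzero intercepts are few and their norm is small.

Later work widened the scope of factor adjustment. Fan et al. (2019) and Wang et al. (2024) allow heavy tails, and Giglio et al. (2021) allow missing returns. Du and Wu (2020) prove consistency relative to the oracle for dense intercepts that are bounded away from zero and infinity. Harada (2026) proves consistency for dense signals of diverging standardized size, with known loadings and variances. The FDP estimators in this literature replace the number of false discoveries by an estimate of its mean. They therefore inherit its fluctuation, which can be of relative order $N^{-\delta/2}$. We know of no estimator of $\FDP^o(t)$ that has been shown to get below this level for dense intercepts, and of no lower bound showing how the error must depend on $T$.

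This article supplies both. Take $0<\delta\le1$ and $N_1\ge1$, and call a nonzero intercept weak if it lies within $9(\log N)^{1/2}$ standard errors of zero. If at most $l$ intercepts are weak, the minimax error at a fixed threshold has the order
\begin{equation}\label{new}
\frac{N_1}{N}\cdot N^{-\delta/2}\cdot\min(T,N^\delta)^{-1/4}+\frac lN .
\end{equation}
Since $l\le N_1$, this never exceeds a multiple of the second term in \eqref{LD}, and the other five terms disappear. For example, suppose that the errors are independent, that $T\le N$, and that a tenth of the intercepts are nonzero, none of them weak. Then \eqref{LD} does not tend to zero, whereas \eqref{new} is $N^{-1/2}T^{-1/4}$. We also find the exact minimax constant, and we allow $t\to0$.

Section 2 describes the model and the estimator. Section 3 states the upper and lower bounds, and Section 4 lists some open points. The proofs are in the Supplementary Material at the end. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\phi$ and $\Phi$ for the standard normal density and distribution function. The letters $c$ and $C$ denote positive constants that may change from line to line.

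\section{Methodology}

\subsection{Model and notation}

The returns $Y_i\in\mR^T$ of fund $i$ satisfy
\begin{equation}\label{model}
Y_i=\mu_i\1+X\beta_i+Z\gamma_i+\eta_i,\qquad i=1,\ldots,N.
\end{equation}
Here $X\in\mR^{T\times p}$ is observed, $Z\in\mR^{T\times r}$ is latent, and $(\1,X,Z)$ has full column rank. We condition on $X$ and $Z$ and treat them as fixed. The cross sections $(\eta_{1j},\ldots,\eta_{Nj})$, $j\le T$, are independent copies of a centered normal vector with standard deviations $\sigma_i$ and correlations $\rho_{ii'}$. The null and non-null index sets are $\mI_0$ and $\mI_1$, of sizes $N_0$ and $N_1$.

Let $\mQ$ be the projection onto the orthogonal complement of the columns of $X$, and let $e=\mQ\1/\|\mQ\1\|$. The oracle statistic of Lan and Du (2019) is
\[
T_i^o=\theta_i+\xi_i,\qquad \theta_i=\|\mQ\1\|\mu_i/\sigma_i,\qquad \xi_i=e^\top\eta_i/\sigma_i .
\]
With $z=\Phi^{-1}(1-t/2)$, the oracle rejects $H_{0i}$ when $|T_i^o|\ge z$. Let $V^o$ and $S^o$ be its numbers of false and true rejections. Put $R^o=V^o+S^o$ and $\FDP^o(t)=V^o/\max(R^o,1)$.

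Let $d=T-p-1$, and let the columns of $H\in\mR^{T\times d}$ be an orthonormal basis of the orthogonal complement of $(\1,X)$. Define
\[
A=(Z^\top HH^\top Z/d)^{1/2},\qquad U_0=d^{-1/2}H^\top ZA^{-1},\qquad w_0=A^{-1}Z^\top e .
\]
The matrix $U_0$ has orthonormal columns. The observable quantities $b_i=e^\top Y_i$ and $y_i=H^\top Y_i$ satisfy
\begin{equation}\label{rot}
b_i=\sigma_iT_i^o+w_0^\top A\gamma_i,\qquad y_i=d^{1/2}U_0A\gamma_i+\sigma_i\zeta_i,
\end{equation}
where $\zeta_i=H^\top\eta_i/\sigma_i$. Each $(\xi_i,\zeta_i)$ is standard normal in $\mR^{d+1}$, and its cross-covariance with $(\xi_{i'},\zeta_{i'})$ is $\rho_{ii'}$ times the identity.

\subsection{A smoothed-count estimator}

If the oracle rejects nearly all non-null hypotheses, then $\FDP^o(t)$ is close to $1-N_1/R^o$. Our plan is to estimate $N_1$ and to predict the random variable $R^o$. The oracle's decision on a null fund is in doubt only when the fund's statistic lies within about $T^{-1/2}$ of the critical value. Only a fraction of order $T^{-1/2}$ of the funds thus contributes to the prediction variance, and this explains the factor $T^{-1/4}$ in \eqref{new}. To realize the gain, we need a statistic whose null law is known exactly.

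Let $\nu=d-r+1$. For $U\in\mR^{d\times r}$ and $w\in\mR^r$, define $W_i(U)=\|y_i\|^2-\|U^\top y_i\|^2$ and
\begin{equation}\label{u}
D_i(U,w)=\frac{b_i-d^{-1/2}w^\top U^\top y_i}{(1+\|w\|^2/d)^{1/2}},\qquad
u_i(U,w)=\frac{\nu^{1/2}D_i(U,w)}{\{D_i(U,w)^2+W_i(U)\}^{1/2}}.
\end{equation}
Write $u_i=u_i(U_0,w_0)$. Under $H_{0i}$, it is distributed as $\nu^{1/2}$ times one coordinate of a uniform point on the unit sphere of $\mR^\nu$. We call this law $\mathcal U_\nu$. For a threshold $x$ and a bandwidth $g$, put
\[
G_{x,g}(u)=\Phi\Big(\frac{u-x}{g}\Big)+\Phi\Big(\frac{-u-x}{g}\Big),\qquad \bar G_{x,g}=\int G_{x,g}\,d\,\mathcal U_\nu .
\]

The procedure uses a cutoff $\kappa\ge z$, with default value $3(\log N)^{1/2}$. It also uses $T_*=\min(T,n)$, where $n$ is the effective number of independent funds in condition (C2) below. When $T\le n$, the value of $n$ is not needed.

\begin{description}
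\item[\it Step 1.] Let the columns of $\hat U$ be orthonormal eigenvectors of $\hat\Sigma=(Nd)^{-1}\sum_iy_iy_i^\top$ for the eigenvalues above $1/\log N$. Their number $\hat r$ is used in place of $r$.
\item[\it Step 2.] Let $\psi(u)=\exp\{-u^2/(1-u^2)\}\ID(|u|<1)$, and let $\hat w$ maximize $\sum_i\psi\{u_i(\hat U,w)\}$ over $\|w\|\le\kappa^{1/2}$. Put $\hat u_i=u_i(\hat U,\hat w)$.
\item[\it Step 3.] With $h_\kappa=\kappa/T_*^{1/2}$ and $\hat h=\{(z^2/2+\|\hat w\|^2)/T_*\}^{1/2}$, compute
\begin{equation}\label{counts}
\hat N_0=\frac{\sum_i\{1-G_{\kappa,h_\kappa}(\hat u_i)\}}{1-\bar G_{\kappa,h_\kappa}},\qquad
\hat R=\sum_iG_{z,\hat h}(\hat u_i)+\hat N_0\,(t-\bar G_{z,\hat h}).
\end{equation}
\end{description}
The estimator is
\begin{equation}\label{est}
\hat{\FDP}(t)=1-(N-\hat N_0)/\hat R,
\end{equation}
truncated to $[0,1]$ and set to one if $\hat R\le0$.

\subsection{Connections with existing methods}

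\begin{center}{\it (1.) Relation to Storey et al. (2004) and Lan and Du (2019)}\end{center}
The count $\hat N_0$ is a smoothed version of the estimator of Storey et al. (2004), with its tuning parameter sent to zero. Lan and Du (2019) multiply such an estimate by $t$ and divide by the number of rejections. Their numerator aims at $\E V^o$. Principal factor approximation (Fan et al., 2012; Fan and Han, 2017) likewise aims at a conditional mean. In contrast, \eqref{est} follows the realized value. This places our problem among those of estimating sums of random variables (Zhang, 2005). A fourth root arises for a similar reason in the remainder of the Bahadur (1966) representation.

\begin{center}{\it (2.) Relation to Wang et al. (2017) and Harada (2026)}\end{center}
The rotation \eqref{rot}, followed by a robust fit with a redescending score, is taken from Wang et al. (2017). Harada (2026) also maximizes a bounded kernel criterion. He uses the scale correction in \eqref{u}, which is that of the classical $t$-test for an intercept, but his theory does not cover estimated loadings. These devices are not new. What we add is the estimator \eqref{est}, a proof that estimating $(U_0,w_0)$ is harmless below the level $N^{-\delta/2}$, and the matching lower bounds.

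\section{Theoretical Framework}

We first measure the effect of estimating the latent factors, and then turn to the FDP. The upper bounds hold along every sequence of parameters that satisfies the conditions. Hence they are uniform over such parameters.

\subsection{The effect of estimating the latent factors}

Let $c_0$ and $C_0$ be positive constants. We assume the following.
\begin{itemize}
\item[(C1)] $N\to\infty$ and $(\log N)^2=o(T)$, while $p\ge0$ and $r\ge1$ are fixed.
\item[(C2)] $\sum_{i\ne i'}|\rho_{ii'}|\le(B-1)N_0$ for an integer $B=B_N\ge1$, and $n=N/B\ge N^{c_0}$.
\item[(C3)] $C_0^{-1}\le\sigma_i\le C_0$ and $\|\gamma_i\|\le C_0$ for all $i$. The smallest eigenvalue of $N^{-1}\sum_{i\in\mI_0}\gamma_i\gamma_i^\top$ is at least $C_0^{-1}$.
\item[(C4)] The eigenvalues of $A$ lie in $[C_0^{-1},C_0]$, and $\|w_0\|\le C_0$.
\item[(C5)] $t\le1-c_0$ and $nt\to\infty$. The cutoff satisfies $\kappa\to\infty$ and $z\le\kappa\le3(\log N)^{1/2}$.
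\end{itemize}

Condition (C1) is weaker than the growth condition of Lan and Du (2019). Their dependence assumption gives (C2) with $n\asymp N^{\delta}$, and $B=1$ corresponds to independence. Condition (C3) follows from their assumptions on variances and loadings whenever $N_1/N\to0$. It forces $N_0\asymp N$, but it allows the non-null funds to be a majority. Suppose that the rows of $Z$ are independent copies of a vector with mean zero and identity covariance, independent of $X$ and of the errors. Then (C4) holds with probability as close to one as desired for large $C_0$ and $T$. Since the estimator does not use $C_0$, our rates carry over to such random factors. Nothing is assumed about $\|\mu\|$, about sample eigenvectors, or about gaps among the leading eigenvalues.

The sizes of the intercepts enter only through
\[
M=\sum_{i\in\mI_1}\P(|T_i^o|\le2\kappa)\le\sum_{i\in\mI_1}\exp\{-(|\theta_i|-2\kappa)_+^2/2\}\le N_1,
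\]
which is a soft count of the weak intercepts.

\begin{center}{\it Stage I: Accuracy of the estimated factors}\end{center}

\begin{proposition}\label{P1}
Assume {\rm(C1)--(C5)} and $M=o(N)$. Then $\P(\hat r=r)\to1$ and, after a rotation that changes neither $\|\hat w\|$ nor any $\hat u_i$,
\[
\|\hat U-U_0\|=O_p(n^{-1/2}),\qquad \|\hat w-w_0\|=O_p(n^{-1/2}+M/N).
\]
With probability tending to one, $|\hat u_i|\ge3\kappa/2$ for every $i$ with $|T_i^o|>2\kappa$.
\end{proposition}

\noindent These rates contain no term in $T$, although a single loading cannot be estimated more accurately than $T^{-1/2}$.

\begin{center}{\it Stage II: Stability of the smoothed counts}\end{center}

A first-order use of Proposition~\ref{P1} would change the counts by $Nn^{-1/2}$, which is more than we can afford. The next result shows that the actual change is smaller. Put
\[
h=\{(z^2/2+\|w_0\|^2)/T_*\}^{1/2},\qquad G^c_{x,g}=G_{x,g}-\bar G_{x,g}.
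\]

\begin{proposition}\label{P2}
Under the assumptions of Proposition~\ref{P1}, let $(x,g,\hat g)$ be either $(z,h,\hat h)$ or $(\kappa,h_\kappa,h_\kappa)$. Then
\[
\sum_{i\in\mI_0}\big\{G^c_{x,\hat g}(\hat u_i)-G^c_{x,g}(u_i)\big\}
=O_p\Big[N\Big\{\frac{\phi(x)g}{n}\Big\}^{1/2}\Big(\frac{T_*}{n}\Big)^{1/2}+M\Big].
\]
\end{proposition}

\noindent The difficulty is that $\hat U$ has a growing number of entries, while (C2) controls only second moments. The proof uses a power series whose terms can be bounded free of the dimension.

\subsection{FDP property and minimax optimality}

Let $\bar R=N_0t+N_1$, and define
\begin{equation}\label{rates}
v=\frac{2\phi(z)h}{\sqrt\pi},\qquad
\Delta_N=\frac{N_1}{\bar R^{\,2}}\,(N_0Bv)^{1/2},\qquad
\epsilon_N=\frac{Nn^{-1/2}\exp(-\kappa^2/4)+M}{\bar R}.
\end{equation}
For fixed $t$ we have $\Delta_N\asymp(N_1/N)\,n^{-1/2}T_*^{-1/4}$.

\begin{theorem}\label{T1}
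Assume {\rm(C1)--(C5)}.
\begin{itemize}
\item[(i)] Whatever the sizes of the intercepts, $\hat{\FDP}(t)-\FDP^o(t)=O_p(\Delta_N+\epsilon_N)$.
\item[(ii)] If $T=o(n)$ and $\epsilon_N=o(\Delta_N)$, then $\hat{\FDP}(t)-\FDP^o(t)=\Delta_N\{\Xi_N+o_p(1)\}$, where $\E\,\Xi_N=0$ and $\E\,\Xi_N^2\le1+o(1)$.
\end{itemize}
\end{theorem}

For $k\ge1$ and $l\ge0$, let $\mP(k,l)$ be the set of models that satisfy (C2)--(C4), have exactly $k$ funds with $|\theta_i|\ge9(\log N)^{1/2}$, and have at most $l$ other non-null funds. With the default cutoff, $\exp(-\kappa^2/4)=N^{-9/4}$ and $M\le l+kN^{-9/2}$ on this set. Since $v\ge cN^{-3/2}$, we get $\epsilon_N\le l/\bar R+o(\Delta_N)$. Thus Theorem~\ref{T1}(i) gives \eqref{new}, and part (ii) applies when $l=0$ and $T=o(n)$. The estimator needs to know neither $k$ nor $l$. Both conclusions are the best possible.

\begin{theorem}\label{T2}
Let $N,T,B,t$ satisfy the growth requirements in {\rm(C1)}, {\rm(C2)} and {\rm(C5)}. Let $k\ge1$, $k+l\le N/2$ and $C_0\ge4r$. The infima below run over all estimators $\tilde F$.
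\begin{itemize}
\item[(i)] If $T\le n$ and $nv\to\infty$, then for every $K>0$,
\[
\liminf_{N\to\infty}\ \inf_{\tilde F}\sup_{\mP(k,0)}\E\min\Big[\frac{\{\tilde F-\FDP^o(t)\}^2}{\Delta_N^2},\,K\Big]\ge\int\min(s^2,K)\phi(s)\,ds .
\]
This remains true if $Z$ is any given matrix satisfying {\rm(C4)} and is revealed.
\item[(ii)] If $t$ is fixed, there is $c>0$ such that for all large $N$,
\[
\inf_{\tilde F}\sup_{\mP(k,l)}\P\Big\{|\tilde F-\FDP^o(t)|\ge c\Big(\frac kN\,n^{-1/2}T_*^{-1/4}+\frac lN\Big)\Big\}\ge c .
\]
\end{itemize}
\end{theorem}

The bound in (i) tends to one as $K\to\infty$. When $T=o(n)$, Theorem~\ref{T1}(ii) bounds the same risk of $\hat{\FDP}(t)$ by $1+o(1)$. In this sense $\Delta_N^2$ is the exact asymptotic minimax squared error.

\medskip\noindent{\bf Remark 1:} For fixed $t$, the constant estimator $1$ already has error $O_p(N_1/N)$, because $1-\FDP^o(t)\le N_1/R^o$. Theorem~\ref{T2}(ii) shows that nothing better is possible when all nonzero intercepts may be weak. Theorem~\ref{T1} shows that an intercept which is not weak costs less by the factor $n^{-1/2}T_*^{-1/4}$. The minimum signal condition under which Lan and Du (2019) prove selection consistency gives $l=0$.

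\medskip\noindent{\bf Remark 2:} The rate $\Delta_N$ does not require that the non-null funds be identified. Let $t$ be fixed, $N_1\asymp N$ and $\log T=o(\log N)$, and take $\kappa=(2\log T)^{1/2}$. Then $\epsilon_N=O\{(nT)^{-1/2}\}=o(\Delta_N)$ as soon as
\[
\min_{i\in\mI_1}|\theta_i|\ge2\kappa+\{\log(nT)\}^{1/2}=\{1+o(1)\}(\log n)^{1/2}.
\]
This is below the level $(2\log N)^{1/2}$ reached by the largest of $N$ independent null statistics.

\medskip\noindent{\bf Remark 3:} The least favorable model has independent errors when $B=1$. Otherwise it has clusters of $B$ null funds with identical errors. In that model, at fixed $t$, the central limit theorem shows that even the infeasible ratio $N_0t/R^o$ misses $\FDP^o(t)$ by the order $n^{-1/2}$. Exact knowledge of $N_0$ and of the oracle $p$-values would therefore not bring the usual formula to the rate $\Delta_N$.

\section{Concluding Remark}

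We have determined the minimax order, and in a wide range the minimax constant, for estimating the oracle FDP in a latent factor model. Dependence, the share of non-null funds and the length of the panel enter the error as a product.

The results are asymptotic, and we have not studied them numerically. Three questions remain. First, our bounds concern one deterministic threshold sequence at a time, and a version uniform in $t$ would be useful. Second, the term $l/N$ is sharp only in the worst case over the weak intercepts. Its best dependence on their sizes is tied to the problem of counting nonzero means (Carpentier and Verzelen, 2019). Third, the centering in \eqref{counts} relies on the normal errors of model \eqref{model}.

\appendix
\begin{center}{\bf\large Supplementary Material}\end{center}

\section{Preliminaries}

Conditions (C1), (C2) and (C5) give $c\le z\le(2\log N)^{1/2}$, and they make $\exp(-cT_*)$ smaller than any negative power of $N$. Both pairs $(x,g)$ in Proposition~\ref{P2} satisfy
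\begin{equation}\label{xg}
g\asymp x/T_*^{1/2},\qquad xg\to0,\qquad x^4=o(T).
\end{equation}
Since $\phi(z)\asymp tz$, we have $v\asymp tzh$. Hence $v=o(t)$ and $v\ge cN^{-3/2}$.

The density of $\mathcal U_\nu$ is proportional to $(1-u^2/\nu)_+^{(\nu-3)/2}$. When $\nu/T\to1$, it is at most $C\phi(u)$ everywhere, and it equals $\{1+o(1)\}\phi(u)$ uniformly for $u^2=O(\log N)$.

Fix $w$ and a matrix $U$ with orthonormal columns, and let $i\in\mI_0$. By \eqref{rot}, $D_i$ and $W_i$ are independent, with $D_i/\sigma_i\sim N(\alpha_i,1)$ and $W_i/\sigma_i^2\sim\chi^2_{\nu-1}(\lambda_i)$, where
\begin{equation}\label{nc}
\alpha_i=\frac{(w_0-U_0^\top Uw)^\top A\gamma_i}{\sigma_i(1+\|w\|^2/d)^{1/2}},\qquad
\lambda_i=\frac{d\,\|(U_0-UU^\top U_0)A\gamma_i\|^2}{\sigma_i^2}.
\end{equation}

\begin{lemma}\label{L1}
Let each $f_i$ be a square integrable function of $(\xi_i,\zeta_i)$, with values in a common Euclidean space. For any index set $\mI$,
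\[
\E\Big\|\sum_{i\in\mI}(f_i-\E f_i)\Big\|^2\le\frac{N^2}{n}\max_{i\in\mI}\E\|f_i\|^2 .
\]
For $\mI=\mI_0$, the factor $N^2/n$ may be replaced by $N_0B$.
\end{lemma}

\begin{proof}
We use the inequality of Gebelein (1941). Expand each coordinate of $f_i-\E f_i$ in orthonormal Hermite polynomials. For funds $i$ and $i'$, different polynomials are uncorrelated, and the same polynomial of degree $m\ge1$ has correlation $\rho_{ii'}^m$. The Cauchy--Schwarz inequality then gives
\[
|\E\langle f_i-\E f_i,f_{i'}-\E f_{i'}\rangle|\le|\rho_{ii'}|\,(\E\|f_i\|^2\,\E\|f_{i'}\|^2)^{1/2}.
\]
Sum over $i$ and $i'$, and apply (C2).
\end{proof}

\begin{lemma}\label{L2}
Let $m/T\to1$ and $\varsigma^2=\{\|w_0\|^2+o(1)\}/T$. Let $u\sim\mathcal U_m$, $L\sim(\chi^2_m/m)^{1/2}$ and $\xi'\sim N(0,1)$ be independent. Put
\begin{equation}\label{rep}
\xi=(1-\varsigma^2)^{1/2}uL+\varsigma\xi',\qquad I=\ID(|\xi|\ge z).
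\end{equation}
Then $\E\{G_{z,h}(u)-I\}^2=O(v)$. If $T\le n$, then both $\E\{G_{z,h}(u)-I\}^2$ and $\E\,\var(I\mid u)$ equal $\{1+o(1)\}v$.
\end{lemma}

\begin{proof}
By symmetry we may integrate over $u\ge0$ and double the result. Write $u=z+hs$. By \eqref{xg}, the density of $u$ at this point is at most $C\phi(z)\exp(|s|)$, and it is $\{1+o(1)\}\phi(z)$ for fixed $s$. Also $|G_{z,h}(u)-\ID(s\ge0)|\le2\Phi(-|s|)$.

The variables $T^{1/2}(L-1)$ and $T^{1/2}\varsigma\xi'$ are sub-Gaussian with bounded scale. For $u\le2z$, therefore,
\[
\P\{I\ne\ID(s\ge0)\mid u\}\le\P(|\xi-u|\ge h|s|\mid u)\le C\exp(-cs^2).
\]
For $u>2z$, the probability on the left is at most $C\exp(-cT)=o(v)$. These bounds prove the first claim and provide an integrable envelope.

Now let $T\le n$, so that $h^2=(z^2/2+\|w_0\|^2)/T$. Since $(2m)^{1/2}(L-1)$ is asymptotically standard normal, the conditional law of $(\xi-z)/h$ tends to $N(s,1)$ for fixed $s$. Thus $\P(I=1\mid u)\to\Phi(s)$. Also $G_{z,h}(u)\to\Phi(s)$. By dominated convergence, both expectations are asymptotic to
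\[
2\phi(z)h\int\Phi(s)\{1-\Phi(s)\}\,ds=2\phi(z)h/\sqrt\pi=v.\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{P1}}

The matrix $\E\hat\Sigma$ equals $U_0A(N^{-1}\sum_i\gamma_i\gamma_i^\top)AU_0^\top$ plus a multiple of the identity of size $O(1/d)$. The first matrix has $r$ eigenvalues bounded away from zero. By Lemma~\ref{L1},
\[
\E\|\hat\Sigma-\E\hat\Sigma\|^2\le n^{-1}\max_i\E\|y_i\|^4/d^2\le C/n .
\]
Weyl's inequality gives $\P(\hat r=r)\to1$. By the Davis--Kahan theorem (Yu et al., 2015, Theorem 2), there is an orthogonal matrix $O$ such that $\|\hat UO-U_0\|$ is at most $2^{3/2}\|\hat\Sigma-\E\hat\Sigma\|$ divided by the gap between the $r$th and $(r+1)$th eigenvalues of $\E\hat\Sigma$. We replace $(\hat U,\hat w)$ by $(\hat UO,O^\top\hat w)$. This proves the rate for $\hat U$.

Define the events
\[
\mA_i=\big\{\,|\,\|\zeta_i\|^2-d\,|\le d/10,\ \|U_0^\top\zeta_i\|^2\le d/10\big\}.
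\]
Since $\P(\mA_i^c)\le C\exp(-cT)$, they all occur with probability tending to one. On $\mA_i$, for $\|U-U_0\|=o(1)$ and large $N$,
\begin{equation}\label{good}
\|y_i\|\le Cd^{1/2},\qquad 3/4\le W_i(U)/(\nu\sigma_i^2)\le5/4 .
\end{equation}
If $|T_i^o|>2\kappa$ and $\|w\|\le\kappa^{1/2}$, then $|D_i(\hat U,w)|/\sigma_i\ge\{2-o(1)\}\kappa$. The modulus of $u_i(U,w)$ increases with $|D_i|$, and $\kappa^2=o(\nu)$. So \eqref{good} gives $|u_i(\hat U,w)|\ge3\kappa/2$, which proves the last assertion.

It remains to treat $\hat w$. Let $\mM=\{i\in\mI_1:|T_i^o|\le2\kappa\}$, so that $|\mM|=O_p(M)$. Put $\bar\Psi(w)=N^{-1}\sum_{i\in\mI_0}\E\psi\{u_i(U_0,w)\}$. Given $W_i$, the variable $\psi\{u_i(U_0,w)\}$ is a mixture over $s$ of the indicators $\ID(|D_i|/\sigma_i\le s)$. When $W_i$ obeys \eqref{good}, the mixing measure gives mass at least $c$ to a fixed compact subset of $(0,\infty)$. The difference $\P(|\xi_i|\le s)-\P(|\alpha+\xi_i|\le s)$ is always nonnegative, and it is at least $c\min(\alpha^2,1)$ for $s$ in that subset. By \eqref{nc}, (C3) and (C4), for $\|w\|\le\kappa^{1/2}$,
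\begin{equation}\label{gap}
\bar\Psi(w_0)-\bar\Psi(w)\ge\frac cN\sum_{i\in\mI_0}\min(\alpha_i^2,1)\ge c\min(\|w-w_0\|^2,1).
\end{equation}

Write $N^{-1}\sum_i\psi\{u_i(\hat U,w)\}-\bar\Psi(w)=\Psi_1+\Psi_2+\Psi_3$. Here $\Psi_1$ is the contribution of $\mI_1$, $\Psi_2$ is the change in the contribution of $\mI_0$ when $U_0$ is replaced by $\hat U$, and $\Psi_3$ is the centered contribution of $\mI_0$ at $U_0$.

Only the funds in $\mM$ contribute to $\Psi_1$. Because $\psi$ is smooth with compact support, \eqref{good} gives
\[
|\Psi_1|+\|\nabla\Psi_1\|\le C|\mM|/N,\qquad |\Psi_2|+\|\nabla\Psi_2\|\le C(1+\|w\|)\|\hat U-U_0\| .
\]
Every derivative of order $m$ of $w\mapsto\psi\{u_i(U_0,w)\}$ is bounded by $C_m\{1+\|U_0^\top y_i\|/W_i(U_0)^{1/2}\}^m$, which has a bounded second moment. On a unit cube, a smooth function $f$ satisfies $\sup|f|\le\sum_{a\in\{0,1\}^r}\int|\partial^af|$. Apply this to $\Psi_3$ and its first derivatives. Lemma~\ref{L1} then gives $\E\sup(|\Psi_3|+\|\nabla\Psi_3\|)\le Cn^{-1/2}$ on each unit cube.

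The search region is covered by $O(\kappa^{r/2})=o(n^{1/2})$ such cubes. Hence $\sup|\Psi_1+\Psi_2+\Psi_3|=o_p(1)$, and \eqref{gap} shows that $\hat w-w_0=o_p(1)$. On the unit ball around $w_0$, the gradient of $\Psi_1+\Psi_2+\Psi_3$ is uniformly $O_p(n^{-1/2}+M/N)$. A second use of \eqref{gap} gives
\[
c\|\hat w-w_0\|^2\le O_p(n^{-1/2}+M/N)\,\|\hat w-w_0\|,
\]
which completes the proof. \qed

\section{Proof of Proposition \ref{P2}}

Collect the estimated quantities in $\vartheta=(U-U_0,\,w-w_0,\,\tilde g/g-1)$, where $\tilde g$ is a candidate bandwidth. By Proposition~\ref{P1}, its value at $(\hat U,\hat w,\hat g)$ has norm $O_p(n^{-1/2}+M/N)$. Let $\xi'$ be an independent standard normal variable. For real $u$,
\begin{equation}\label{mix}
G_{x,g}(u)=\P(u\ge x+g\xi')+\P(-u\ge x+g\xi').
\end{equation}
By passing to subsequences, it suffices to treat two cases. In each we fix a large constant $K$, on which the other constants may depend.

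\medskip\noindent{\it Case 1: $a=M/N>n^{-1/2}$.} For $\|\vartheta\|\le Ka$, on $\mA_i$ we have $|u_i(U,w)-u_i|\le Ca(1+|u_i|)$. The events $\{\pm u_i(U,w)\ge x+\tilde g\xi'\}$ and $\{\pm u_i\ge x+g\xi'\}$ can then differ only if
\[
|\pm u_i-x-g\xi'|\le Ca(1+|u_i|)(1+|\xi'|).
\]
This event does not depend on $\vartheta$. For $i\in\mI_0$ its probability is $O(a)$, because $1+|u|$ times the density of $\mathcal U_\nu$ is bounded. The same argument gives $|\bar G_{x,\tilde g}-\bar G_{x,g}|\le Ca$. By \eqref{mix} and Markov's inequality, the sum in the proposition is $O_p(Na)=O_p(M)$.

\medskip\noindent{\it Case 2: $M/N\le n^{-1/2}$.} We work on the ball $\|\vartheta\|\le Kn^{-1/2}$ with
\[
f_i(\vartheta)=G_{x,\tilde g}\{u_i(U,w)\}\,\ID(\mA_i),\qquad i\in\mI_0 .
\]
We first bound the centered sum uniformly, and then the mean.

The function $f_i$ depends on $\vartheta$ only through the $2r+1$ coordinates of
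\[
\omega=\big(d^{-1/2}(U-U_0)^\top y_i,\ w-w_0,\ \tilde g/g-1\big).
\]
These have the form $\omega_j=\langle\ell_{ij},\vartheta\rangle$, with $\|\ell_{ij}\|\le C_1$ on $\mA_i$. Write $f_i(\vartheta)=F_i(\omega)$, and let $\tau=2C_1K/T_*^{1/2}$. Read the squared norms in \eqref{u} as sums of squares. Then $F_i$ extends holomorphically to the polydisc $\max_j|\omega_j|\le\tau$. Indeed, on this polydisc $D_i$ changes by $O\{\tau(1+|D_i|)\}$, and by \eqref{good} the quantity $D_i^2+W_i$ is multiplied by $1+O(\tau)$. It also follows that $u_i$ changes by $O\{\tau(1+|u_i|)\}$.

Let $s=(\pm u_i-x)/g$ be one of the two arguments of $\Phi$ in $G_{x,g}(u_i)$. We have $|u_i|\le x+g|s|$ and $\tau(1+x)/g=O(1)$. So on the polydisc this argument moves by at most $C(1+\tau|s|)\le C+|s|/4$. Within that distance of $s$, the modulus of $\phi$ is at most $C\exp(-s^2/4+C|s|)$. Therefore
\[
|F_i(\omega)-F_i(0)|\le\Omega_i:=C\exp\{-(|u_i|-x)^2/(8g^2)\},\qquad \E\Omega_i^2\le C\phi(x)g,
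\]
where the last bound uses $xg\to0$.

By Cauchy's estimate, $F_i(\omega)-F_i(0)=\sum_{a\ne0}c_{ia}\omega^a$ with $|c_{ia}|\le\Omega_i\tau^{-|a|}$, where $a$ now runs over multi-indices. Moreover $\omega^a=\langle\ell_i^{\,a},\vartheta^{\otimes|a|}\rangle$, where the tensor $\ell_i^{\,a}=\bigotimes_j\ell_{ij}^{\otimes a_j}$ has norm at most $C_1^{|a|}$ on $\mA_i$. The tensor $c_{ia}\ell_i^{\,a}$ is a function of $(\xi_i,\zeta_i)$ and vanishes outside $\mA_i$. Put $\tilde f_i(\vartheta)=f_i(\vartheta)-\E f_i(\vartheta)$. Applying Lemma~\ref{L1} for each $a$ gives
\begin{align}
\E\sup_{\vartheta}\Big|\sum_{i\in\mI_0}\{\tilde f_i(\vartheta)-\tilde f_i(0)\}\Big|
&\le CN\Big\{\frac{\phi(x)g}n\Big\}^{1/2}\sum_{a\ne0}\Big\{\frac12\Big(\frac{T_*}n\Big)^{1/2}\Big\}^{|a|}\notag\\
&\le CN\Big\{\frac{\phi(x)g}n\Big\}^{1/2}\Big(\frac{T_*}n\Big)^{1/2}.\label{fluct}
\end{align}

For the mean, we claim that whenever $U$ has orthonormal columns,
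\begin{equation}\label{mean}
|\E f_i(\vartheta)-\bar G_{x,\tilde g}|\le Cx\phi(x)/n+CN^{-10}.
\end{equation}
At a cost of $O(N^{-10})$, we may drop $\ID(\mA_i)$ and restrict \eqref{mix} to $|\xi'|\le5(\log N)^{1/2}$. Then $x'=x+\tilde g\xi'=x\{1+o(1)\}$. The event $|u_i(U,w)|\ge x'$ is the event $|D_i|\ge q(W_i/\nu)^{1/2}$, where $q=x'(1-x'^2/\nu)^{-1/2}$.

By \eqref{nc}, $\alpha_i^2+\lambda_i/\nu\le C/n$. The Poisson mixture representation of the noncentral chi-squared law shows that $W_i/(\nu\sigma_i^2)$ is distributed as $L_0^2+L_1$. Here $\nu L_0^2\sim\chi^2_{\nu-1}$, and $L_1\ge0$ is independent of $L_0$ with mean $\lambda_i/\nu$. Outside an event of probability $C\exp(-cT)$, we have $1/2\le L_0\le2$.

Let $\Pi(\alpha,y)=\Phi(\alpha-y)+\Phi(-\alpha-y)$. This function is even in $\alpha$, and $|\alpha_i|q\to0$. The mean value theorem in $y$ and a second-order expansion in $\alpha$ give
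\[
\big|\Pi\{\alpha_i,q(L_0^2+L_1)^{1/2}\}-\Pi(0,qL_0)\big|\le C(\alpha_i^2+L_1)\,q\,\phi(qL_0).
\]
Next, $\E\phi(qL_0)=\phi(0)(1+q^2/\nu)^{-(\nu-1)/2}\le C\phi(x')$. The average of $\phi(x')$ over $\xi'$ is at most $C\phi(x)$, by \eqref{xg}. This proves \eqref{mean}.

Finally, $N$ times the right side of \eqref{mean} is at most a constant multiple of the right side of \eqref{fluct}. This follows from $gT_*\ge cx$, $x\phi(x)\le1$ and $\phi(x)\ge cN^{-9/2}$. Both bounds are uniform in $\vartheta$, so they may be evaluated at $(\hat U,\hat w,\hat g)$. As $K$ was arbitrary, the proposition follows. \qed

\section{Proof of Theorem \ref{T1}}

The error is at most one, so (i) is trivial along a subsequence on which $\epsilon_N$ stays away from zero. We may thus assume that $\epsilon_N\to0$, which gives $M=o(N)$.

Let $i\in\mI_1\setminus\mM$. The oracle rejects $H_{0i}$, because $2\kappa>z$. By Proposition~\ref{P1}, with probability tending to one both $G_{z,\hat h}(\hat u_i)$ and $G_{\kappa,h_\kappa}(\hat u_i)$ lie within $\exp(-cT_*)$ of one for all such $i$. The remaining non-null funds number $O_p(M)$. In particular,
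\begin{equation}\label{S}
S^o=N_1+O_p(M).
\end{equation}

The density bound for $\mathcal U_\nu$ and \eqref{xg} give $\bar G_{\kappa,h_\kappa}\le C\exp(-\kappa^2/2)\to0$. Since $0\le G\le1$, Lemma~\ref{L1} shows that $\sum_{i\in\mI_0}G^c_{\kappa,h_\kappa}(u_i)=O_p\{Nn^{-1/2}\exp(-\kappa^2/4)\}$. With Proposition~\ref{P2} we obtain
\begin{equation}\label{N0}
\hat N_0-N_0=O_p(\bar R\epsilon_N).
\end{equation}

Define
\[
\Xi_N=(N_0Bv)^{-1/2}\sum_{i\in\mI_0}\big\{G^c_{z,h}(u_i)-\ID(|\xi_i|\ge z)+t\big\}.
\]
Each summand has mean zero. For $i\in\mI_0$, at $(U_0,w_0)$, we have $D_i/\sigma_i=u_iL_i$, where $\nu L_i^2=(D_i^2+W_i)/\sigma_i^2\sim\chi^2_\nu$ is independent of $u_i$. The correlation of $\xi_i$ with $D_i$ is $(1+\|w_0\|^2/d)^{-1/2}$. The residual from the regression of $\xi_i$ on $D_i$ is independent of $(D_i,W_i)$. Hence $(\xi_i,u_i)$ has the form \eqref{rep}, with $m=\nu$ and $\varsigma^2=\|w_0\|^2/(d+\|w_0\|^2)$. Lemmas~\ref{L1} and \ref{L2} give $\E\,\Xi_N^2=O(1)$, and they give $\E\,\Xi_N^2\le1+o(1)$ if $T\le n$.

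We have $N\{\phi(z)h/n\}^{1/2}\asymp(N_0Bv)^{1/2}$. Thus \eqref{counts}, \eqref{N0} and Proposition~\ref{P2} yield
\begin{equation}\label{R}
\hat R-R^o=(N_0Bv)^{1/2}\big[\Xi_N+O_p\{(T_*/n)^{1/2}\}\big]+O_p(\bar R\epsilon_N).
\end{equation}
By Lemma~\ref{L1}, $V^o=N_0t[1+O_p\{(nt)^{-1/2}\}]$. Together with \eqref{S}, \eqref{R} and $v=o(t)$, this shows that $R^o/\bar R$ and $\hat R/\bar R$ tend to one in probability. Before truncation, therefore,
\begin{align*}
\hat{\FDP}(t)-\FDP^o(t)&=\frac{N_1(\hat R-R^o)}{R^o\hat R}+\frac{\hat N_0-N_0}{\hat R}+\frac{S^o-N_1}{R^o}\\
&=\Delta_N\big[\Xi_N+o_p(1)+O_p\{(T_*/n)^{1/2}\}\big]+O_p(\epsilon_N).
\end{align*}
Truncation can only reduce the absolute error, so (i) follows.

For (ii), note that $(N_0Bv)^{1/2}=o(N_0t)$. Hence $\Delta_N$ is of smaller order than both $N_0t/\bar R$ and $N_1/\bar R$. Under the assumptions of (ii), these two quantities are asymptotic to $\FDP^o(t)$ and $1-\FDP^o(t)$. So the truncation is inactive with probability tending to one, and (ii) follows. \qed

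\section{Proof of Theorem \ref{T2}}

We use the following configuration. There are $k$ non-null funds, each with $\theta_i=9(\log N)^{1/2}$. The null funds include $J=\lfloor N_0/B\rfloor\asymp n$ clusters of size $B$. Within a cluster, all parameters and all errors coincide. Cluster $j$ has the reference loading $\gamma_j^0$, where $\gamma_1^0,\gamma_2^0,\ldots$ cycle through the coordinate vectors of $\mR^r$. Every fund outside the clusters has $\beta_i=0$, $\gamma_i=0$ and $\sigma_i=1$. Different clusters and outside funds are independent. Then (C2) holds. The oracle decisions outside the clusters are known from the data, and $\P(S^o=k)\to1$.

\medskip\noindent{\it Proof of (i).} We place a conjugate prior of the type in Zellner (1986) on each cluster. Let $q=\lceil T^{1/2}\rceil$ and $\tilde Z=\mQ Z$, and let $P$ be the projection onto the columns of $\tilde Z$. Take independent standard normal vectors $\varepsilon_j,\varepsilon_j'\in\mR^T$ and $\varepsilon_j''\in\mR^q$, and set
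\[
\sigma_j=q^{1/2}/\|\varepsilon_j''\|,\qquad \eta_j=\sigma_j\varepsilon_j,\qquad
\gamma_j=\gamma_j^0+\sigma_jq^{1/2}(\tilde Z^\top\tilde Z)^{-1}\tilde Z^\top\varepsilon_j' .
\]
Choose $\beta_j$ so that $X\beta_j+Z\gamma_j=\tilde Z\gamma_j$. We have $\tilde Z^\top\tilde Z=A(d\,I_r+w_0w_0^\top)A$, and both $q$ and $T/q$ grow faster than $\log N$. Hence $\max_j(|\sigma_j-1|+\|\gamma_j-\gamma_j^0\|)\to0$ in probability. As $C_0\ge4r$ and $N_0\ge N/2$, the prior mass of $\mP(k,0)$ tends to one.

The vector $\chi_j=(I_T+qP)^{-1/2}(\varepsilon_j+q^{1/2}P\varepsilon_j')$ is standard normal, and
\[
Y_j-\tilde Z\gamma_j^0=q^{1/2}(I_T+qP)^{1/2}\chi_j/\|\varepsilon_j''\| .
\]
So observing cluster $j$ amounts to observing $\chi_j/\|\varepsilon_j''\|$. Let $m=T+q$, and let $m^{1/2}L_j$ be the length of $(\chi_j,\varepsilon_j'')$. The length of a standard normal vector is independent of its direction. Thus $L_j$ is independent of the data, while $\chi_j/L_j$ is a function of the data.

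The oracle statistic of the cluster is $e^\top\varepsilon_j$. Regression on $\chi_j$ gives $e^\top\varepsilon_j=\tilde e^\top\chi_j+\varsigma\xi_j'$, where $\tilde e=(I_T+qP)^{-1/2}e$, the variable $\xi_j'$ is standard normal and independent of $(\chi_j,\varepsilon_j'')$, and
\[
\varsigma^2=1-\|\tilde e\|^2=\frac q{1+q}\|Pe\|^2=\frac q{1+q}\cdot\frac{\|w_0\|^2}{d+\|w_0\|^2}.
\]
This is the representation \eqref{rep}. The variable $u=\tilde e^\top\chi_j/(\|\tilde e\|L_j)$ is observed, and $(L_j,\xi_j')$ is independent of the data.

Given the data, the oracle decisions $I_1,\ldots,I_J$ of the clusters are independent Bernoulli variables. Their conditional variances are independent, identically distributed and bounded. By Lemma~\ref{L2}, they have mean $\{1+o(1)\}v$. Since $Jv\to\infty$, their sum is $\{1+o_p(1)\}Jv$ by Chebyshev's inequality.

Let $V_*$ be the conditional mean of $V^o$. Then $V^o-V_*$ is $B$ times the centered sum of the $I_j$, and $JB^2/(N_0B)\to1$. By the Berry--Esseen theorem, the conditional distribution function of $(V^o-V_*)/(N_0Bv)^{1/2}$ converges uniformly to $\Phi$ in probability. Also $V_*/(N_0t)\to1$ in probability, because $\var(V_*)\le\var(V^o)\le N_0Bt$. On the event $S^o=k$ we have $\FDP^o(t)=V^o/(V^o+k)$, and so
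\[
\frac1{\Delta_N}\Big\{\FDP^o(t)-\frac{V_*}{V_*+k}\Big\}=\{1+o_p(1)\}\frac{V^o-V_*}{(N_0Bv)^{1/2}} .
\]
Among intervals of a given length, the centered one has the largest normal probability. Under the prior, every estimator therefore satisfies
\begin{equation}\label{cover}
\P\{|\tilde F-\FDP^o(t)|>s\Delta_N\}\ge2\Phi(-s)-o(1)\qquad\text{for each }s>0 .
\end{equation}
Integrate against $2s\,ds$ over $[0,K^{1/2}]$. The loss is bounded, so the prior mass outside $\mP(k,0)$ contributes $o(1)$. This proves (i).

\medskip\noindent{\it Proof of (ii).} It suffices to prove the bound for each of the two terms separately. If $T\le n$, then $nv\ge cn^{1/2}$, and \eqref{cover} gives the first term.

For the rest we compare two models $\P_0$ and $\P_1$. Under each, $\FDP^o(t)$ is a function of the data, say $F_0$ and $F_1$. With $\mathrm{TV}$ denoting total variation distance, every estimator and every $s>0$ satisfy
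\begin{equation}\label{two}
\P_0(|\tilde F-F_0|\ge s)+\P_1(|\tilde F-F_1|\ge s)\ge\P_0(|F_0-F_1|\ge2s)-\mathrm{TV}(\P_0,\P_1).
\end{equation}

Let $T>n$. Give cluster $j$ the parameters $\sigma_j=1$, $\beta_j=0$ and $\gamma_j=\gamma_j^0$. Under $\P_0$, take $Z=d^{1/2}HU_0$ for some $U_0$ with orthonormal columns. Under $\P_1$, add $J^{-1/2}e$ to the first column of $Z$. Both models belong to $\mP(k,0)$. Their Kullback--Leibler divergence is at most $1/2$, so $\mathrm{TV}(\P_0,\P_1)\le1/2$ by Pinsker's inequality. The two values of $V^o$ differ by
\[
B\sum\big\{\ID(|b_j-J^{-1/2}|\ge z)-\ID(|b_j|\ge z)\big\},
\]
where the sum runs over the clusters that load on the first factor. Under $\P_0$ the summands are independent and bounded, each with variance of order $J^{-1/2}$. By the central limit theorem, for small $c$ the difference exceeds $cBJ^{1/4}$ in modulus with probability at least $0.9$. When this happens and $S^o=k$,
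\[
|F_0-F_1|\ge ckBJ^{1/4}/N^2\ge c\,(k/N)\,n^{-3/4}.
\]
Now \eqref{two} gives the first term.

For the second term, let $l\ge1$. Take independent errors with unit variances, loadings that cycle through the coordinate vectors, and the same $k$ non-null intercepts. Select $l$ further funds. Their intercepts are zero under $\P_0$ and equal to some $\mu'>0$ under $\P_1$. For each $N$, choose $\mu'$ so small that $\mathrm{TV}(\P_0,\P_1)\le1/N$ and the two oracles reject the same set with probability at least $1-1/N$. When they do, $|F_0-F_1|$ is at least $1/N$ times the number of rejections among the $l$ selected funds. Under $\P_0$ this number is binomial with parameters $l$ and $t$. By the Paley--Zygmund inequality, it is at least $lt/2$ with probability at least $t/4$. A last use of \eqref{two} completes the proof. \qed

\begin{center}{\bf\large REFERENCES}\end{center}
\begin{description}
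\item Bahadur, R.~R. (1966). ``A note on quantiles in large samples,'' \textit{Annals of Mathematical Statistics}, 37, 577--580.
\item Barras, L., Scaillet, O. and Wermers, R. (2010). ``False discoveries in mutual fund performance: measuring luck in estimated alphas,'' \textit{Journal of Finance}, 65, 179--216.
\item Carpentier, A. and Verzelen, N. (2019). ``Adaptive estimation of the sparsity in the Gaussian vector model,'' \textit{Annals of Statistics}, 47, 93--126.
\item Du, M. and Wu, L. (2020). ``A factor-adjusted multiple testing of general alternatives,'' arXiv:2010.09589.
\item Fan, J. and Han, X. (2017). ``Estimation of the false discovery proportion with unknown dependence,'' \textit{Journal of the Royal Statistical Society, Series B}, 79, 1143--1164.
\item Fan, J., Han, X. and Gu, W. (2012). ``Estimating false discovery proportion under arbitrary covariance dependence,'' \textit{Journal of the American Statistical Association}, 107, 1019--1035.
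\item Fan, J., Ke, Y., Sun, Q. and Zhou, W.-X. (2019). ``FarmTest: factor-adjusted robust multiple testing with approximate false discovery control,'' \textit{Journal of the American Statistical Association}, 114, 1880--1893.
\item Gebelein, H. (1941). ``Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung,'' \textit{Zeitschrift f\"ur Angewandte Mathematik und Mechanik}, 21, 364--379.
\item Giglio, S., Liao, Y. and Xiu, D. (2021). ``Thousands of alpha tests,'' \textit{Review of Financial Studies}, 34, 3456--3496.
\item Harada, K. (2026). ``Density power factor adjustment for adaptive false discovery rate control under factor dependence,'' arXiv:2612.16043.
\item Lan, W. and Du, L. (2019). ``A factor-adjusted multiple testing procedure with application to mutual fund selection,'' \textit{Journal of Business \& Economic Statistics}, 37, 147--157; arXiv:1407.5515.
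\item Storey, J.~D., Taylor, J.~E. and Siegmund, D. (2004). ``Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach,'' \textit{Journal of the Royal Statistical Society, Series B}, 66, 187--205.
\item Wang, H., Feng, L., Zhao, P. and Wang, Z. (2024). ``Robust mutual fund selection with false discovery rate control,'' arXiv:2411.14016.
\item Wang, J., Zhao, Q., Hastie, T. and Owen, A.~B. (2017). ``Confounder adjustment in multiple hypothesis testing,'' \textit{Annals of Statistics}, 45, 1863--1894.
\item Yu, Y., Wang, T. and Samworth, R.~J. (2015). ``A useful variant of the Davis--Kahan theorem for statisticians,'' \textit{Biometrika}, 102, 315--323.
\item Zellner, A. (1986). ``On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions,'' in \textit{Bayesian Inference and Decision Techniques}, North-Holland, 233--243.
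\item Zhang, C.-H. (2005). ``Estimation of sums of random variables: examples and information bounds,'' \textit{Annals of Statistics}, 33, 2022--2041.
\end{description}

\end{document}
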